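# EXACT ASYMPTOTIC RISK OF ACTIVE LEARNING FOR TWO-LAYER PERCEPTRONS WITH BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax Kullback-Leibler risk of active learning for two-layer logistic perceptrons with arbitrarily many hidden units. The input dimension $k$ and the known bounds on the weights are fixed, and the output follows a one-parameter exponential family. Inputs may be chosen in a regular closed region. The test distribution $q$ is unknown, has a moment of order greater than $k$, and gives no mass to the boundary of the region. With $T$ observations the risk is $(2T)^{-1}(\frac12\log T)^k\{(\int\sqrt{qm})^2+o(1)\}$, where the density $m$ is obtained from an extremal function of the region. The lower bound holds for all sequential algorithms, even when $q$ is known, and one two-stage algorithm attains it without knowing $q$. For normal inputs on the whole space, passive learning has a strictly slower rate. For suitable compactly supported densities we also find the exact ratio of active to passive risk, and the exact constant in the limit of small misspecification.

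*Key words and phrases*: Active learning, two-layer perceptron, minimax risk, optimal experimental design, misspecification, extremal function.

## 1. Introduction

We wish to learn a system, that is, a conditional probability $p(y\mid x)$ with $x\in\mathrm R^k$, from $T$ pairs of inputs and outputs. The system has density $\exp\{f(x)y-A(f(x))\}$ with respect to a fixed nondegenerate measure, and $f$ is a two-layer perceptron,

$$f(x)=\sum_j a_j\,u(w_j\cdot x+b_j),\qquad u(s)=\frac1{1+e^{-s}},\qquad \sum_j|a_j|\le L,\quad |w_j|\le W. \tag{1.1}$$

The number of hidden units and the biases are unrestricted. Let $M(L)$ be the closure of this set under locally uniform convergence. It is compact, convex, symmetric and translation invariant. The numbers $k,W,L$ are fixed and known, and $A$ is finite near $[-L,L]$. Normal noise with known variance and binary outputs are both covered.

The loss of an estimate $\hat f$ with values in $[-L,L]$ is

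$$KL(f,\hat f\mid q)=\int \mathrm{kl}(f(x),\hat f(x))\,q(dx),\qquad \mathrm{kl}(\eta,\eta')=A(\eta')-A(\eta)-A'(\eta)(\eta'-\eta).$$

Here $q$ is a probability on a closed input region $K\subset \mathrm R^k$. We write $q(x)$ for the density of its absolutely continuous part.

At each of $T$ steps an *active* learner either draws the input from $q$ or chooses it in $K$, using past data and randomization, and then sees a fresh output. A *passive* learner always draws from $q$. Let $R_T^{\rm act}(q)$ and $R_T^{\rm pas}(q)$ be the infima of $\sup_{f\in M(L)}\mathrm E\,KL(f,\hat f\mid q)$ over the two kinds of learners. In these infima the learner is allowed to know $q$. By Fatou's lemma the supremum is unchanged if $f$ ranges over the finite networks (1.1) only.

Kanamori (2002) studied active learning with unknown $q$ in regular parametric models. His two-stage algorithm has risk asymptotic to the minimum of $\mathrm{Tr}\,GH^{-1}/2T$, where $G$ and $H$ are the Fisher information matrices under $q$ and under the design. For a perceptron with a known number of units he showed by simulation that it beats passive learning, and he left misspecified systems as a problem. Finite-sample bounds for regular models are due to Chaudhuri *et al.* (2015). Redundant hidden units make the information matrix singular, and Fukumizu (2000) therefore removes them before choosing the design. Misspecified models of fixed dimension have been treated with weighted estimators by Wiens (2000), Kanamori and Shimodaira (2003) and Sabato and Munos (2014). For networks of unrestricted size, rates of convergence have been studied, for example by Barron (1994) for passive regression and by Zhu and Nowak (2022) for active classification. We know of no earlier exact constant for active learning in such a model.

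In this paper we find that constant for (1.1). Throughout,

$$n=\tfrac12\log T,\qquad\text{so that } e^{-n}=T^{-1/2}.$$

Suppose that $K$ is regular in the sense of Section 2, that $q(\partial K)=0$, and that $q$ has a moment of order greater than $k$. We prove

$$R_T^{\rm act}(q)=\frac{n^k}{2T}\left\{\Big(\int\sqrt{q(x)m_K(x)}\,dx\Big)^2+o(1)\right\}. \tag{1.2}$$

The function $m_K$ depends only on $K$ and $W$. The value (1.2) is attained by a two-stage design which does not know $q$ and never looks at the outputs.

Several ideas come from earlier work. Square-root allocation goes back to Neyman (1934); for designs with integrated loss see Studden (1977), Müller (1984) and Efromovich (1996). Exact constants for analytic functions of one variable were obtained by Golubev *et al.* (1996) with band-limited kernels, and by Artiles and Levit (2003) on an interval. The total number of degrees of freedom of a class of holomorphic functions is the subject of Kolmogorov's problem, solved through Zakharyuta's conjecture by Nivoche (2004); see also Bandtlow and Nivoche (2022) and Finski (2026). Bloom *et al.* (2010) applied pluripotential theory to D-optimal designs. Our definition of $m_K$ is modelled on the formulas of Bedford and Taylor (1986) and Baran (1995) for the equilibrium density of a symmetric convex body. A total count is not enough for active learning. We must locate the degrees of freedom in $K$, and show that a query at one place reveals almost nothing about those at another.

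Section 2 defines $m_K$ and states the lower bounds. Section 3 gives the algorithm and the main theorem. Section 4 treats misspecification, and Section 5 evaluates the constants for Kanamori's perceptron example. The main proofs are in the Appendix.

## 2. Optimal distribution of the inputs

The poles of $u$ nearest to the real axis are $\pm i\pi$. Put

$$\alpha=\pi/W,\qquad D_\beta=\{z\in\mathrm C^k:|\mathrm{Im}\,z|<\beta\alpha\},\qquad D=D_1.$$

Every $f\in M(L)$ is holomorphic on $D$, and $|f|\le C_\beta L$ on $D_\beta$ for $\beta<1$. The relative extremal function of $K$ (Klimek (1991)) is

$$\omega(z)=\sup\{\psi(z):\ \psi\text{ plurisubharmonic on }D,\ \psi\le1,\ \psi\le0\text{ on }K\}. \tag{2.1}$$

Clearly $|\mathrm{Im}\,z|/\alpha\le\omega\le1$. We call $K$ *regular* if its interior $U$ is nonempty and

$$\kappa(r):=\sup\{\omega(z):z\in D,\ \mathrm{dist}(z,K)\le r\}\to0\qquad(r\to0).$$

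A parallelepiped is regular, by the two-constants theorem applied in each coordinate. Hence so is every closed union of congruent copies of one parallelepiped. This includes $\mathrm R^k$, convex bodies and closures of bounded Lipschitz domains.

LEMMA 2.1. *Let $K$ be regular. For $x\in U$ the limit*

$$h_x(v)=\lim_{\tau\downarrow0}\omega(x+i\tau v)/\tau$$

*exists and is a norm in $v\in\mathrm R^k$. For $x_0\in U$ and $\epsilon>0$ there is $r>0$ such that*

$$(1-\epsilon)h_{x_0}(v)\le\omega(x+iv)\le(1+\epsilon)h_{x_0}(v)\qquad(|x-x_0|\le r,\ |v|\le r). \tag{2.2}$$

Let $\Omega_x=\{\xi:\xi\cdot v\le h_x(v)\text{ for all }v\}$. Writing $|\cdot|$ also for volume, define

$$m_K(x)=\frac{|\Omega_x|}{(2\pi)^k}\quad(x\in U),\qquad \Lambda_K(q)=\Big(\int_U\sqrt{q(x)m_K(x)}\,dx\Big)^2. \tag{2.3}$$

By (2.2), $m_K$ is positive and continuous. Let $\mu_K$ be the measure on $U$ with density $m_K$.

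The meaning of (2.3) is as follows. If two networks agree on $K$ up to $T^{-1/2}$, then near $x$ their difference consists essentially of frequencies in $n\Omega_x$, and essentially all of these frequencies occur (Lemmas A.1 and A.3). So the model has about $n^km_K(x)$ parameters per unit volume. This suggests that an input density $r$ has risk $(n^k/2T)\int qm_K/r$, which is smallest for $r\propto\sqrt{qm_K}$. The next theorem shows that no sequential method does better than this heuristic predicts.

THEOREM 2.1. *Let $K$ be regular and let $q$ be any probability on $K$.*

(i) $\liminf_{T\to\infty} 2Tn^{-k}R_T^{\rm act}(q)\ge\Lambda_K(q)$.

(ii) $\liminf_{T\to\infty} 2Tn^{-k}R_T^{\rm pas}(q)\ge\mu_K\{x:q(x)>0\}$.

(iii) *Let $K=\mathrm R^k$. There are $\gamma,c>0$, depending only on $k$ and $W$, such that for large $T$ the following holds. If $q(x)\ge T^{-\gamma}$ on a cube of volume $V_T\ge1$, then $R_T^{\rm pas}(q)\ge cV_Tn^k/T$.*

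## 3. Active learning algorithm

The algorithm fits a rough pilot network and then smooths its residuals locally. It has an integer parameter $\ell\ge2$, and we put $\epsilon=1/\ell$. The following objects do not depend on $q$.

Let $U_\ell$ be the union of the half-open dyadic cubes of side $2^{-\ell}$ whose closures lie in $U\cap B(0,e^\ell)$. Divide $U_\ell$ into smaller congruent dyadic cubes $Q$. By Lemma A.1 and compactness, we can take them so small that each $Q$ has a concentric cube $Q^+\subset U$ and a kernel $\phi_Q$ from that lemma, valid at all $x\in Q$, with

$$|Q^+|\le(1+\epsilon)|Q|,\qquad Q+\mathrm{supp}\,\phi_Q\subset Q^+,\qquad \mathrm{supp}\,\phi_Q\subset B(0,\epsilon).$$

Lemma A.4 provides a fixed partition of $\mathrm R^k$ into cubes $\Gamma$ with centres $x_\Gamma$, and a design and an estimator on each $\Gamma\cap K$. Put

$$\varrho(x)=(2+|x|)^k\log^2(2+|x|),\qquad c_0^{-1}=\sum_\Gamma1/\varrho(x_\Gamma)<\infty.$$

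**ALA($\ell$)**

*Step 1.* Draw $t=\lceil\sqrt T\rceil$ inputs from $q$, and let $\hat q$ be their empirical distribution. Compute

$$\hat\tau=\int_{B(0,e^\ell)\setminus U_\ell}\varrho\,d\hat q,\qquad \hat w=\min\{\tfrac12,\ \epsilon+\sqrt{\hat\tau}\},$$

and probabilities $p_Q$ proportional to $\{(\hat q(Q)+T^{-1/8})\mu_K(Q)\}^{1/2}$.

*Step 2.* On each $\Gamma$ meeting $K$ apply Lemma A.4 with $N=\lfloor c_0\hat wT/\varrho(x_\Gamma)\rfloor$. This gives an estimate $\check f$ on $K$. From a fixed finite $T^{-1}$-net of $M(L)$, choose the element $\tilde f$ nearest to $\check f$. Distances here are uniform distances on $K\cap B(0,n)$.

*Step 3.* For each $Q$ take $N_Q=\lfloor p_Q(T-t-\hat wT)\rfloor$ independent uniform inputs $x_s$ in $Q^+$ and observe their outputs $y_s$. For $x\in Q$ put

$$\hat F(x)=\frac{|Q^+|}{N_Q}\sum_s\phi_Q(x_s-x)\,Y_s,\qquad Y_s=\frac{y_s-A'(\tilde f(x_s))}{A''(\tilde f(x_s))}. \tag{3.1}$$

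*Step 4.* Let $\Delta=n^{2k+3}e^{-n}$. On $U_\ell$ let $\hat f$ be $\tilde f+\hat F$ truncated to $[\tilde f-\Delta,\tilde f+\Delta]\cap[-L,L]$. Elsewhere let $\hat f=\check f$.

The designs of Steps 2 and 3 depend only on the inputs of Step 1, so there are two stages of sampling.

THEOREM 3.1. *Let $K$ be regular. There is a sequence $\ell_T\to\infty$, not depending on $q$, with the following property. If $q(\partial K)=0$ and $q$ has a finite moment of some order greater than $k$, then $\Lambda_K(q)<\infty$ and the estimate of* ALA($\ell_T$) *satisfies*

$$\lim_{T\to\infty}\frac{2T}{n^k}\sup_{f\in M(L)}\mathrm E\,KL(f,\hat f\mid q)=\lim_{T\to\infty}\frac{2T}{n^k}R_T^{\rm act}(q)=\Lambda_K(q). \tag{3.2}$$

No smoothness of $q$ is needed, and $q$ may have a singular part. The limit depends neither on $L$ nor on the output family.

COROLLARY 3.1. *Let $K=\mathrm R^k$ and let $q$ have a moment of order greater than $k$. Then*

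$$R_T^{\rm act}(q)=\frac{|B(0,1)|}{2T}\Big(\frac{W\log T}{4\pi^2}\Big)^k\left\{\Big(\int\sqrt{q(x)}\,dx\Big)^2+o(1)\right\}. \tag{3.3}$$

*If $q$ is a nondegenerate normal distribution, then $R_T^{\rm pas}/R_T^{\rm act}\ge c(\log T)^{k/2}$ for large $T$. If $q$ has a density of exact order $(1+|x|)^{-s}$ with $s>2k$, then $R_T^{\rm pas}/R_T^{\rm act}\ge T^{c}$ for large $T$. In both cases $c>0$.*

Indeed, the three-lines theorem gives $\omega=|\mathrm{Im}\,z|/\alpha$, so $\Omega_x$ is the ball of radius $1/\alpha$. The two comparisons follow from Theorem 2.1(iii), with cubes whose sides have order $\sqrt{\log T}$ and $T^{\gamma/s}$. Thus active learning changes the rate of convergence for these inputs.

## 4. Misspecified systems

Now let the system be given by any measurable $g$ with $|g|\le L$. Let $f^*$ minimize $KL(g,f\mid q)$ over $M(L)$. The *excess risk* is

$$\mathrm E\,KL(g,\hat f\mid q)-KL(g,f^*\mid q).$$

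In this section we assume the following.

(S) The support $S\subset K$ of $q$ is compact and regular, and $\partial S$ lies in the zero set of a nonzero polynomial. The probability $q$ has a density which is positive and continuous in the interior of $S$. For some $b,c>0$, we have $q(B(x,r))\ge cr^b$ whenever $x\in S$ and $r\le1$.

For example, every beta distribution satisfies (S). We use a weighted maximum likelihood estimator in which repeated queries take the place of the unknown density ratio.

LEMMA 4.1. *Assume* (S). *Draw $x_1,\ldots,x_t$ from $q$, and let $\bar y_s$ be the mean of $J(x_s)\ge1$ independent outputs at $x_s$. Let $\hat f$ maximize $\sum_s\{\bar y_sf(x_s)-A(f(x_s))\}$ over $M(L)$. Its excess risk is at most*

$$\frac{(\frac12\log t)^k}{2t}\Big\{\int\nu\,d\mu_S+o(1)\Big\},\qquad \nu=\frac{A''(g)/J+\{A'(g)-A'(f^*)\}^2}{A''(f^*)}, \tag{4.1}$$

*as $t\to\infty$, uniformly in $g$ and in the measurable integer-valued function $J$.*

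The next algorithm knows $S$ but not $q$. Its cells $Q$ are the intersections of $S$ with dyadic cubes of side $2^{-\ell}$, null sets being discarded.

**ALA2($\ell$)**

*Step 1.* Draw $\lceil\sqrt T\rceil$ inputs from $q$, with empirical distribution $\hat q$. On each cell put $J=J_Q=\lceil\ell\sqrt{\mu_S(Q)/\hat q(Q)}\rceil$.

*Step 2.* Draw $t=\lfloor(1-1/\ell)T/\sum_Q\hat q(Q)J_Q\rfloor$ new inputs $x_s$ from $q$. Query each again until it has $J(x_s)$ outputs.

*Step 3.* Return the estimator of Lemma 4.1. If some $\hat q(Q)$ is zero or the budget runs out, return $\hat f=0$.

Let $\mathcal G_\delta$ be the set of $g$ with $|g|\le L$ and $KL(g,f^*\mid q)\le\delta$.

THEOREM 4.1. *Assume* (S). *For every $\delta\ge0$ and every sequence of active learners,*

$$\liminf_{T\to\infty}\frac{2T}{n^k}\sup_{g\in\mathcal G_\delta}(\text{excess risk})\ge\Lambda_S(q). \tag{4.2}$$

*For* ALA2($\ell$),

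$$\lim_{\ell\to\infty}\ \lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \frac{2T}{n^k}\sup_{g\in\mathcal G_\delta}(\text{excess risk})=\Lambda_S(q). \tag{4.3}$$

In (4.3), $\delta$ stays fixed while $T\to\infty$, so the misspecification may be far larger than the estimation error. Its whole cost in the limit is that $K$ is replaced by $S$. When $S=K$ there is no cost.

Lemma 4.1 with $J=1$ and $g\in M(L)$ matches Theorem 2.1(ii) applied to $S$. Together with Theorem 3.1 this gives the comparison with passive learning.

COROLLARY 4.1. *Let $K$ be regular and assume* (S). *Then $2Tn^{-k}R_T^{\rm pas}(q)\to\mu_S(S)<\infty$, and*

$$\lim_{T\to\infty}\frac{R_T^{\rm act}(q)}{R_T^{\rm pas}(q)}=\frac{\big(\int\sqrt{q(x)m_K(x)}\,dx\big)^2}{\int m_S(x)\,dx}. \tag{4.4}$$

*When $S=K$, this is the squared Hellinger affinity between $q$ and $\mu_K/\mu_K(K)$. In that case passive learning is asymptotically optimal if and only if these two distributions coincide.*

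## 5. Examples

*Example 1.* (Inputs in an interval) Let $K=[-1,1]$ and put

$$\Theta(z)=\frac W{c_W}\int_0^z\frac{d\zeta}{\sqrt{\cosh W-\cosh W\zeta}},\qquad c_W=\int_0^\pi\frac{d\varphi}{\sqrt{\cosh W-\cos\varphi}}.$$

On $0<\mathrm{Im}\,z<\alpha$ the function $\mathrm{Im}\,\Theta$ is bounded and harmonic. It equals $0$ on $K$ and $1$ on the upper edge, and its normal derivative vanishes on the rest of the real axis. Its even extension is therefore $\omega$, and

$$m_K(x)=\frac{W}{\pi c_W\sqrt{\cosh W-\cosh Wx}}. \tag{5.1}$$

In Example 1 of Kanamori (2002) the largest hidden weight is $5$ and $q(x)\propto(1+x)^2(1-x)^3$. For this $q$ and $W=5$, the ratio (4.4) is about $0.65$.

*Example 2.* (Queries outside the support) Keep this $q$ but let $K=\mathrm R$. Then $m_K=W/\pi^2$, and for $W=5$ the ratio is about $0.61$. As $W\to0$, the density (5.1) is asymptotic to $\{\pi\log(1/W)\sqrt{1-x^2}\}^{-1}$, so $\Lambda_{\mathrm R}(q)/\Lambda_{[-1,1]}(q)\to0$. Queries at points which $q$ never produces can thus reduce the constant by an arbitrarily large factor. This gain enters through the pilot, which uses a vanishing fraction of the budget. By Theorem 4.1 it is lost under any misspecification level $\delta>0$.

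## 6. Conclusion

For perceptrons with bounded weights, under the conditions of Theorem 3.1, the optimal constant of active learning is $(\int\sqrt{qm_K})^2$. Neither knowledge of $q$ nor adaptation to the outputs improves it. Under condition (S), a small misspecification replaces the query region by the support of $q$.

These results are asymptotic with $k,W,L$ fixed. The effective large parameter is $\log T$, so convergence may be slow, and we make no claim about computation time. For a fixed level of misspecification the bounds (4.1) and (4.2) need not agree, and the exact constant there remains open.

## Appendix: Proofs

The positive constants $C,c$ do not depend on the sample size or on the system. They may depend on $\epsilon$, except in products such as $C\epsilon$ and where we say otherwise. We abbreviate plurisubharmonic to psh, write $z\cdot z=\sum z_j^2$, and put $\widehat P(\zeta)=\int P(x)e^{-i\zeta\cdot x}dx$. On $[-L,L]$ we have $\mathrm{kl}(\eta,\eta')\asymp(\eta-\eta')^2$ and

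$$\mathrm{kl}(\eta,\eta')=\tfrac12A''(\eta)(\eta-\eta')^2\{1+O(|\eta-\eta'|)\}.$$

### A.1. Proof of Lemma 2.1

Let $\psi$ be psh on $D_\beta$, with $\psi\le1$ there and $\psi\le0$ on $K$. The function equal to $\max\{\beta\psi,|\mathrm{Im}\,z|/\alpha\}$ on $D_\beta$ and to $|\mathrm{Im}\,z|/\alpha$ elsewhere is admissible in (2.1). Hence

$$\beta\psi\le\omega\quad\text{on }D_\beta. \tag{A.1}$$

By regularity the upper semicontinuous envelope of $\omega$ vanishes on $K$. It is therefore admissible, so $\omega$ is psh. Following the translation argument of Walsh (1968), apply (A.1) to $\omega(\cdot+\zeta)-\kappa(|\zeta|)$ with $|\zeta|\le(1-\beta)\alpha$. We get $\omega(z+\zeta)\le\omega(z)/\beta+\kappa(|\zeta|)$ on $D_\beta$. Since $\beta<1$ is arbitrary, $\omega$ is continuous.

Let $B(x_0,3r_0)\subset K$, $r\le r_0$ and $x,x'\in B(x_0,r)$. Consider the psh function

$$\psi(z)=\omega(z+x'-x)-r_0^{-2}\kappa(2r)\,\mathrm{Re}\{(z-x)\cdot(z-x)\}.$$

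At $z\in K$ its first term vanishes if $|z-x|\le r_0$, and is at most $\kappa(2r)$ in any case. So $\psi\le0$ on $K$. Also $\psi\le\lambda_r:=1+\alpha^2\kappa(2r)/r_0^2$ on $D$. Hence $\psi\le\lambda_r\omega$, and evaluation at $z=x+iv$ gives

$$\omega(x'+iv)\le\lambda_r\,\omega(x+iv). \tag{A.2}$$

Let $\chi$ be a smooth probability density supported in $B(x_0,r)$, and put $\bar\omega(v)=\int\omega(x+iv)\chi(x)dx$. For a real unit vector $e$, we have $(e\cdot\nabla_x)^2\omega+(e\cdot\nabla_v)^2\omega\ge0$ as a distribution. Therefore

$$(e\cdot\nabla)^2\bar\omega\ge-\int|(e\cdot\nabla)^2\chi|\,dx,$$

and $\bar\omega+C_r|v|^2$ is convex for some $C_r$. Moreover $\bar\omega$ is even, $\bar\omega(0)=0$ and $\bar\omega\ge|v|/\alpha$. It follows that $\bar\omega(\tau v)/\tau$ converges, uniformly on $|v|=1$, to a norm $h^{(r)}(v)$.

By (A.2), $\lambda_r^{-1}\bar\omega(v)\le\omega(x+iv)\le\lambda_r\bar\omega(v)$ for $x\in B(x_0,r)$. Since $\lambda_r\to1$ as $r\to0$, the limit $h_{x_0}$ exists, equals $\lim_{r\to0}h^{(r)}$, is a norm, and satisfies (2.2). ∎

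### A.2. Local frequencies of networks

Suppose that

$$F\in M(2L),\qquad |F|\le\Delta\ \text{ on }K\cap B(0,n),\qquad\Delta\ge e^{-n},\quad n\ge1. \tag{A.3}$$

Then $|F(z)e^{-z\cdot z}|$ is at most $C_\beta\Delta$ on $K$ and at most $C_\beta\Delta e^n$ on $D_\beta$. Applying (A.1) to $n^{-1}\log\{|Fe^{-z\cdot z}|/(C_\beta\Delta)\}$, we obtain

$$|F(z)|\le C_\beta\Delta\exp\{|\mathrm{Re}\,z|^2+n\omega(z)/\beta\}\qquad(z\in D_\beta). \tag{A.4}$$

LEMMA A.1. *Let $x_0\in U$ and $\epsilon>0$. There is $r>0$ with the following property. For every $r_1\in(0,r]$ there are $C,c$ and real kernels $\phi=\phi_n$, vanishing for $|s|>r_1$ and bounded by $Cn^k$, such that*

$$\int\phi^2\le(1+\epsilon)n^km_K(x),\qquad\Big|F(x)-\int F(x+s)\phi(s)ds\Big|\le C\Delta e^{-cn}$$

*for all $x\in B(x_0,r)$ and all $F,\Delta$ satisfying* (A.3).

PROOF. Write $h=h_{x_0}$, let $h^*$ be its dual norm, and let $\epsilon'>0$ be small. By (2.2) and (A.4) there is $r>0$ such that

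$$|F(x+s+iv)|\le C\Delta e^{n(1+\epsilon')h(v)}\qquad(x\in B(x_0,r),\ |s|\le r,\ |v|\le r).$$

For $|s|>r$ we use instead $|F|\le C\le C\Delta e^{n|s|^2/r^2}$. Put $\lambda=2/r^2$ and $G(s)=F(x+s)e^{-\lambda ns\cdot s}$. For all real $s$ and $|v|\le r$,

$$|G(s+iv)|\le C\Delta\exp\big[n\{(1+\epsilon')h(v)+\lambda|v|^2-|s|^2/r^2\}\big]. \tag{A.5}$$

Fix $\tau>0$ with $\alpha\tau\le r$ and $\lambda\alpha^2\tau\le\epsilon'$. Given $\xi$, choose $v$ with $h(v)=\tau$ and $\xi\cdot v=\tau h^*(\xi)$. Then $|v|\le\alpha\tau$. Shifting the Fourier integral to $\mathrm R^k-iv$ gives

$$|\widehat G(n\xi)|\le C\Delta\exp[-n\tau\{h^*(\xi)-1-2\epsilon'\}].$$

So in $F(x)=(2\pi)^{-k}\int\widehat G$, the frequencies outside $\Omega'=(1+3\epsilon')n\Omega_{x_0}$ contribute at most $C\Delta e^{-cn}$.

The frequencies inside contribute $\int G\,k_n$, where $k_n(s)=(2\pi)^{-k}\int_{\Omega'}e^{-i\zeta\cdot s}d\zeta$ is real and bounded by $Cn^k$. By (A.5) with $v=0$, the part $|s|>r_1$ of this integral is also at most $C\Delta e^{-cn}$. Take

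$$\phi(s)=k_n(s)e^{-\lambda n|s|^2}1\{|s|\le r_1\}.$$

Plancherel's theorem gives $\int\phi^2\le(1+3\epsilon')^kn^km_K(x_0)$. This is at most $(1+\epsilon)n^km_K(x)$ if $\epsilon'$ and $r$ are small. ∎

The next lemma is a quantitative form of the integral representation of Irie and Miyake (1988).

LEMMA A.2. *Suppose that $\widehat P$ is $C^1$, vanishes for $|\zeta|\ge R\ge1$, and satisfies $|\widehat P|+|\nabla\widehat P|\le Be^{-\alpha|\zeta|}$. Then $\mathrm{Re}\,P$ and $\mathrm{Im}\,P$ belong to $M(CR^kB)$.*

PROOF. Fourier inversion in polar coordinates gives $P(x)=\int_{|e|=1}p_e(e\cdot x)de$, where $\widehat p_e(s)=c_k|s|^{k-1}\widehat P(se)$. The density $Wu'(W\cdot)$ has Fourier transform $\alpha s/\sinh\alpha s$. Define $\gamma_e$ by

$$\widehat\gamma_e(s)=i\alpha^{-1}\sinh(\alpha s)\,\widehat p_e(s).$$

This function is Lipschitz and is supported in $[-R,R]$. It and its derivative are bounded by $CR^{k-1}B$. Hence $\|\gamma_e\|_1\le C(\|\widehat\gamma_e\|_2+\|\widehat\gamma_e'\|_2)\le CR^kB$.

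Now $p_e(\tau)=\int\gamma_e(b)u(W(\tau-b))db$, because both sides have the same derivative and vanish at $-\infty$. Discretizing the integral over $(e,b)$ proves the lemma. ∎

LEMMA A.3. *Let $x_0\in U$ and $0<\epsilon<1/3$. There are $r,c,C>0$ such that the following holds for $n\ge1$, $x_1\in B(x_0,r)$ and $\xi\in(1-3\epsilon)\Omega_{x_0}$. The real and imaginary parts of*

$$g(x)=\exp\{in\xi\cdot x-n(x-x_1)\cdot(x-x_1)\}$$

*are each within $Ce^{-cn}$, uniformly on $K$, of a member of $M(Ce^{(1-c)n})$. If $K=\mathrm R^k$, this holds for all $x_1\in\mathrm R^k$ with common constants.*

PROOF. For $z=x+iv$,

$$n^{-1}\log|g(z)|=-\xi\cdot v+2|v|^2-|z-x_1|^2. \tag{A.6}$$

Choose $r$ so small that $\omega\ge(1-\epsilon)h_{x_0}(v)$ and $2|v|^2\le\epsilon h_{x_0}(v)$ on the complex ball $|z-x_0|\le3r$. On that ball, (A.6) is at most $(1-\epsilon)\omega(z)-|z-x_1|^2$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to $1$ on $|z-x_1|\le r$ and supported in $|z-x_1|\le2r$.

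We use Theorem 4.4.2 of Hörmander (1990). It states that on a pseudoconvex domain, for a psh weight $\varphi$ and a $\bar\partial$-closed $(0,1)$-form $\vartheta$, the equation $\bar\partial\sigma=\vartheta$ has a solution with

$$\int|\sigma|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\vartheta|^2e^{-\varphi},$$

provided the right side is finite. Apply it on the convex domain $D$ with $\varphi=2n(1-\epsilon)\omega$ and $\vartheta=e^{z\cdot z}g\,\bar\partial\chi$. Then

$$\int_D|\sigma|^2e^{-2n(1-\epsilon)\omega}(1+|z|^2)^{-2}\le Ce^{-2nr^2}, \tag{A.7}$$

and $P_0=\chi g-e^{-z\cdot z}\sigma$ is holomorphic on $D$.

Consider a complex ball of radius $r'$ about a point of $K$. There $|(1-\chi)g|\le\exp\{n(|\xi|r'+2r'^2-r^2)\}$ by (A.6). By (A.7), the $L^2$ norm of $e^{-z\cdot z}\sigma$ on this ball is at most $C\exp\{n(\kappa(r')-r^2)\}$. Fix $r'$ small. The mean value inequality for the holomorphic function $P_0-g$ gives

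$$\sup_K|P_0-g|\le Ce^{-nr^2/2}.$$

Let $\beta=1-\epsilon/10$. We have $|\chi g|\le e^{(1-\epsilon)n}$ and $\omega\le1$. So (A.7) and the mean value inequality for $e^{z\cdot z}P_0$ give

$$|P_0(x+iv)|\le Ce^{(1-\epsilon)n}(1+|x|^2)e^{-|x|^2}\qquad(|v|\le\beta\alpha).$$

A contour shift then yields $|\widehat P_0|+|\nabla\widehat P_0|\le Ce^{(1-\epsilon)n-\beta\alpha|\zeta|}$.

Multiply $\widehat P_0$ by a smooth cutoff equal to $1$ for $|\zeta|\le4n/\alpha$ and to $0$ for $|\zeta|\ge5n/\alpha$. This changes $P_0$ by at most $Cn^ke^{-n}$ on $\mathrm R^k$. Lemma A.2 applies to the result with $B=Ce^{(1-\epsilon/2)n}$, which proves the first assertion. The last assertion follows from translation invariance. ∎

### A.3. Proof of Theorem 2.1

*A finite-dimensional submodel.* Fix $\epsilon>0$. Take finitely many disjoint closed cubes $Q_j\subset U$, disjoint slightly larger concentric cubes $Q_j^+$, and symmetric convex bodies $\Omega_j$, with two properties:

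- the conclusion of Lemma A.3 holds for all $x_1\in Q_j^+$ and $\xi\in\Omega_j$;
- $(2\pi)^{-k}|\Omega_j|\ge(1-\epsilon)\sup_{Q_j}m_K$.

By Lemma A.3, continuity of $m_K$ and Vitali's covering theorem, such families exhaust $U$ up to a null set.

Let $e_j(x)\in\mathrm R^{d_j}$ list the real trigonometric basis functions of $L^2(Q_j,dx/|Q_j|)$ with frequencies in $n\Omega_j$. Sines and cosines occur in pairs, so

$$|e_j(x)|^2=d_j\quad(x\in\mathrm R^k),\qquad d_j\sim(2\pi)^{-k}|\Omega_j||Q_j|n^k. \tag{A.8}$$

Put $\chi_j(x)=(n/\pi)^{k/2}\int_{Q_j^+}e^{-n|x-x_1|^2}dx_1$. Then $\sum_j\chi_j\le1$, and $\chi_j\ge1-Ce^{-cn}$ on $Q_j$. The vector with blocks $d_j^{-1/2}\chi_je_j$ has dimension $d=\sum d_j$ and length at most $1$ everywhere.

The approximation property in Lemma A.3 is preserved by convex combinations and locally uniform limits, so we may integrate it over $x_1$. Let $c$ be the smallest of the exponents above and put $\gamma=c/32$. For large $T$ we obtain a vector $\Psi$ of $d$ members of $M(T^{1/2-8\gamma})$ such that

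$$|\Psi|\le1+T^{-8\gamma}\ \text{ on }K,\qquad|\Psi-\tilde e_j|\le T^{-8\gamma}\ \text{ on }Q_j. \tag{A.9}$$

Here $\tilde e_j$ has $j$-th block $d_j^{-1/2}e_j$ and zeros elsewhere.

For (iii) we take the given cube as the only $Q_j$, enlarge it by a margin of width $1$, and let $\Omega_j$ be the ball of radius $1/(2\alpha)$. The errors and weight bounds above are multiplied by at most $CV_T$. Since $V_T\le T^\gamma$ and $e^{-cn}=T^{-16\gamma}$, the same conclusions hold, with $\gamma$ depending only on $k$ and $W$. In all cases $d\le Cn^kT^\gamma$.

*The Bayes risk.* Let $b=T^{\gamma-1/2}$, and give the coordinates of $\theta\in\mathrm R^d$ independent densities $b^{-1}\cos^2(\pi\theta_i/2b)$ on $[-b,b]$. Then $f_\theta=\theta\cdot\Psi$ belongs to $M(L_T)$, where $L_T=dT^{-7\gamma}\to0$.

Truncating $\hat f$ to $[-L_T,L_T]$ does not increase the loss. We then project it in $L^2(q)$ onto the span of $\Psi$, obtaining coefficients $\hat\theta$. This gives

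$$KL(f_\theta,\hat f\mid q)\ge\{\tfrac12A''(0)-o(1)\}(\hat\theta-\theta)'G(\hat\theta-\theta),\qquad G=\int\Psi\Psi'dq.$$

For any sequential learner, the likelihood depends on $\theta$ only through $\prod_s\exp\{f_\theta(x_s)y_s-A(f_\theta(x_s))\}$, and its score is a sum of martingale differences. The matrix van Trees inequality (see Gill and Levit (1995)) therefore reads

$$\mathrm E(\hat\theta-\theta)(\hat\theta-\theta)'\succeq\Big\{\mathrm E\sum_{s=1}^TA''(f_\theta(x_s))\Psi(x_s)\Psi(x_s)'+\frac{\pi^2}{b^2}I\Big\}^{-1},$$

where expectations include the prior. Put $H=T^{-1}\mathrm E\sum_s\Psi(x_s)\Psi(x_s)'$ and $\lambda=\pi^2T^{-2\gamma}/A''(0)$. Uniformly over learners, the Bayes risk is at least

$$\frac{1-o(1)}{2T}\,\mathrm{Tr}\,G(H+\lambda I)^{-1}. \tag{A.10}$$

*Active learners.* The first bound in (A.9) holds at every possible query, so $\mathrm{Tr}(H+\lambda I)\le1+o(1)$. By the Cauchy-Schwarz inequality,

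$$\mathrm{Tr}\,G(H+\lambda I)^{-1}\ge\frac{(\mathrm{Tr}\,G^{1/2})^2}{\mathrm{Tr}(H+\lambda I)}.$$

The number $\mathrm{Tr}\,G^{1/2}$ is at least the trace norm of the map $\theta\mapsto\sqrt{q(x)}\,\theta\cdot\Psi(x)$ into $L^2(dx)$. Pair the coordinates of $\Psi$ with the orthonormal system formed by the coordinates of $|Q_j|^{-1/2}1_{Q_j}e_j$. By (A.8) and (A.9),

$$\mathrm{Tr}\,G^{1/2}\ge\sum_j\Big(\frac{d_j}{|Q_j|}\Big)^{1/2}\int_{Q_j}\sqrt{q(x)}\,dx-o(1)\ge n^{k/2}\Big\{\sqrt{1-\epsilon}\int_{\bigcup Q_j}\sqrt{qm_K}\,dx-o(1)\Big\}.$$

Let the cubes exhaust $U$, and then let $\epsilon\to0$. This proves (i).

*Passive learners.* Now $H=G$. Put

$$V=\{x:q(x)\ge T^{-\gamma}\},\qquad X_j=|Q_j|^{-1}\int_{V\cap Q_j}e_je_j'\,dx,\qquad \pi_j=T^{-\gamma}|Q_j|/d_j.$$

Then $0\preceq X_j\preceq I$ and $\pi_j/\lambda\to\infty$. We have $G\succeq T^{-\gamma}\int_{V\cap\bigcup Q_j}\Psi\Psi'dx$. By (A.9), the right side is within $CT^{-8\gamma}$ in operator norm of the block diagonal matrix with blocks $\pi_jX_j$.

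The function $X\mapsto\mathrm{Tr}\,X(X+\lambda I)^{-1}$ is monotone, and such a perturbation changes it by at most $CdT^{-8\gamma}/\lambda=o(1)$. Also $\pi_j\xi/(\pi_j\xi+\lambda)\ge\xi\pi_j/(\pi_j+\lambda)$ for $0\le\xi\le1$. Hence

$$\mathrm{Tr}\,G(G+\lambda I)^{-1}\ge(1-o(1))\sum_j\mathrm{Tr}\,X_j-o(1),\qquad\mathrm{Tr}\,X_j=d_j\frac{|V\cap Q_j|}{|Q_j|}.$$

With (A.8) and (A.10), this proves (ii) and (iii). ∎

### A.4. Proof of Theorem 3.1

LEMMA A.4. *There is a partition of $\mathrm R^k$ into congruent cubes $\Gamma$ with the following property. For every $\Gamma$ meeting $K$ and every $N\ge0$, there are a design of at most $N$ points in $\bar\Gamma\cap K$ and an estimate $\check f$ with values in $[-L,L]$ such that, for $f\in M(L)$ and $s\ge1$,*

$$\sup_{\Gamma\cap K}\mathrm E(\check f-f)^2\le\frac{Cd_N}{N+1},\qquad \mathrm P\Big\{\sup_{\Gamma\cap K}|\check f-f|>\frac{Cd_Ns}{\sqrt{N+1}}\Big\}\le Cd_Ne^{-cs}.$$

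*Here $d_N=\log^k(N+2)$, and the constants do not depend on $\Gamma$.*

PROOF. We may assume that $N$ is large. The mean functions $A'\circ f$ are uniformly bounded and holomorphic on a fixed tube. If the cubes are small enough, these functions are within $C/N$ on $\bar\Gamma$ of their Taylor polynomials of degree $\lceil\log_2N\rceil$. The polynomials of that degree, restricted to $\bar\Gamma\cap K$, form a space of dimension $d\le Cd_N$.

By the equivalence theorem of Kiefer and Wolfowitz (1960), a D-optimal design for this space has prediction variance function at most $d$. It can be chosen with at most $d^2+1$ points. Repeat a point of weight $p$ exactly $\lceil pN/2\rceil$ times. A basis $\varphi_1,\ldots,\varphi_d$ which is orthonormal for the resulting counting measure satisfies $\sum_i\varphi_i^2\le2d/N$ on $\bar\Gamma\cap K$.

The least squares estimate of $A'\circ f$ then has bias at most $C\sqrt d/N$ and variance at most $Cd/N$. Its random part is $\sum_i\varphi_i(x)Z_i$, where $Z_i=\sum_s\varphi_i(x_s)\{y_s-A'(f(x_s))\}$. The $Z_i$ have uniformly exponential tails by Bernstein's inequality. Finally, truncate the estimate to $A'([-L,L])$ and apply the Lipschitz inverse of $A'$. ∎

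We first draw a consequence for $\mu_K$. Let $V\subset U\cap\Gamma$ be compact with positive volume, and let $q$ have density proportional to $m_K1_V$. Then $\Lambda_K(q)=\mu_K(V)$, while Lemma A.4 with $N=T$ gives risk at most $Cn^k/T$. Theorem 2.1(i) therefore implies

$$\sup_\Gamma\mu_K(\Gamma)<\infty,\qquad\text{and hence}\qquad\int\varrho^{-1}d\mu_K<\infty. \tag{A.11}$$

In particular $\Lambda_K(q)\le\int\varrho\,dq\int\varrho^{-1}d\mu_K<\infty$ under the moment condition.

*Fixed $\ell$.* In this part all $o(\cdot)$ terms are uniform in $f$ and $q$. Put $\tau_\ell=\int_{B(0,e^\ell)\setminus U_\ell}\varrho\,dq$. By Hoeffding's inequality, outside an event of probability $o(1/T)$, we have $|\hat q(Q)-q(Q)|\le T^{-1/8}$ for all $Q$, and $|\hat\tau-\tau_\ell|\le\epsilon^2$. Then

$$\max\{\epsilon,\min(\tfrac12,\sqrt{\tau_\ell})\}\le\hat w\le\bar w:=\min\{\tfrac12,\ 2\epsilon+\sqrt{\tau_\ell}\}.$$

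The loss is bounded, so we may discard the exceptional event. We condition on Step 1.

For $x\in K\setminus U_\ell$, Lemma A.4 gives

$$\mathrm E\,\mathrm{kl}(f(x),\hat f(x))\le C\varrho(x)n^k/(\hat wT), \tag{A.12}$$

with $C$ independent of $\ell$.

Each of the $O(n^k)$ cubes $\Gamma$ meeting $K\cap B(0,n)$ has $N\ge c\epsilon T/n^{k+1}$. Apply the tail bound of Lemma A.4 with $s=n^2$. It shows that $F=f-\tilde f$ satisfies (A.3) with the $\Delta$ of Step 4, except with probability $o(1/T)$. We discard this event too and condition on Step 2. In (3.1) we then have

$$\mathrm E(Y_s\mid x_s)=F(x_s)+O(\Delta^2),\qquad\mathrm E(Y_s^2\mid x_s)=\frac{1+O(\Delta)}{A''(f(x_s))}.$$

By Lemma A.1, the bias of $\hat F(x)$ for $x\in Q$ is $O(\Delta e^{-cn}+n^k\Delta^2)=o(T^{-1/2})$. The members of $M(L)$ are uniformly Lipschitz, so its variance is at most

$$\frac{(1+C\epsilon)|Q^+|\int\phi_Q^2}{N_QA''(f(x))}\le\frac{(1+C\epsilon)n^k\mu_K(Q)}{N_QA''(f(x))}.$$

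The truncation in Step 4 does not increase the error and makes it at most $2\Delta$. Hence

$$\mathrm E\,\mathrm{kl}(f(x),\hat f(x))\le(1+C\epsilon)\frac{n^k\mu_K(Q)}{2N_Q}+o(1/T)\qquad(x\in Q). \tag{A.13}$$

Put $\Sigma_\ell=\sum_Q\sqrt{q(Q)\mu_K(Q)}$. By the choice of $p_Q$, we have $\sum_Qq(Q)\mu_K(Q)/p_Q\le\Sigma_\ell^2+o(1)$. Also $p_Q\ge cT^{-1/16}$, so rounding in $N_Q$ is negligible. Integrating (A.12) and (A.13) with respect to $q$, we find

$$\frac{2T}{n^k}\mathrm E\,KL(f,\hat f\mid q)\le\frac{1+C/\ell}{1-\bar w}\Sigma_\ell^2+C(\sqrt{\tau_\ell}+\tau_\ell)+C\ell\int_{|x|\ge e^\ell}\varrho\,dq+o(1). \tag{A.14}$$

Here $C$ does not depend on $\ell$. Since the remainder is uniform in $q$, we can choose $\ell_T\to\infty$, independently of $q$, so slowly that the remainder still tends to zero.

*Letting $\ell\to\infty$.* Since $U_\ell\uparrow U$ and $q(\partial K)=0$, we have $\tau_\ell\to0$ and $\bar w\to0$. The third term of (A.14) tends to zero by the moment condition.

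To treat $\Sigma_\ell$, fix $\ell_0$. The cubes inside $U_{\ell_0}$ contribute $\int_{U_{\ell_0}}\sqrt{q_\ell m_\ell}\,dx$, where $q_\ell=q(Q)/|Q|$ and $m_\ell=\mu_K(Q)/|Q|$ on $Q$. The integrand is bounded in $L^2$, and it tends to $\sqrt{q(x)m_K(x)}$ almost everywhere by Lebesgue's differentiation theorem. So this contribution tends to $\int_{U_{\ell_0}}\sqrt{qm_K}\,dx$. The other cubes contribute at most

$$C\Big(\int_{K\setminus U_{\ell_0}}\varrho\,dq\Big)^{1/2}\Big(\int\varrho^{-1}d\mu_K\Big)^{1/2},$$

which is small for large $\ell_0$ by (A.11). Thus $\Sigma_\ell^2\to\Lambda_K(q)$. Together with Theorem 2.1(i), this proves (3.2). ∎

### A.5. Proof of Lemma 4.1

In this proof $n=\frac12\log t$, and the preceding lemmas are applied with $S$ in place of $K$. Write $\|\cdot\|_S$ for the uniform norm on $S$ and $\|\cdot\|_q$ for the $L^2(q)$ norm. Let $F$ range over $M(L)-f^*\subset M(2L)$. Fix a small $\epsilon>0$.

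*Comparison of norms.* For every $\gamma>0$,

$$\|F\|_S\le C_\gamma t^\gamma(\|F\|_q+t^{-1/2}). \tag{A.15}$$

To see this, assume $\|F\|_S\ge t^{-1/2}$. By (A.4) with $\beta=1/2$ and Cauchy's estimate, $|\nabla F|\le C_rt^{\kappa(r)}\|F\|_S$ within distance $r/2$ of $S$. So $|F|\ge\|F\|_S/2$ on a ball of radius $c_rt^{-\kappa(r)}$ centred in $S$. Condition (S) gives $\|F\|_q\ge c_rt^{-b\kappa(r)/2}\|F\|_S$. It remains to take $r$ small.

*The boundary layer.* Partition $S$ by finitely many small fixed cubes. On each of them, $F$ is within $t^{-2}/2$ of a Taylor polynomial $p$ of a common degree of order $n$, whose coefficient vector has norm at most $C^n$.

Let $\Pi$ be a nonzero polynomial vanishing on $\partial S$, and let $a=\lceil\epsilon^2n\rceil$. Project $p$ orthogonally, in coefficient space, onto the multiples of $\Pi^a$. This gives $p=p_0+\Pi^ap_1$, where $p_0$ lies in a space of dimension at most $C\epsilon^2n^k$ that does not depend on $F$.

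Gelfond's inequality (Bombieri and Gubler (2006), Lemma 1.6.11) states that the product of the largest coefficient moduli of several polynomials is at most $2^{k\deg}$ times the largest coefficient modulus of their product, where $\deg$ is the degree of the product. Hence $\|p_1\|_S\le C^n$. For a sufficiently small fixed $\delta_0$, we therefore have $|\Pi^ap_1|\le t^{-2}/2$ on $S_0=\{x\in S:|\Pi(x)|<\delta_0\}$.

So there is a linear space $\mathcal V$ of bounded functions with

$$\dim\mathcal V\le C\epsilon^2n^k,\qquad\|F1_{S_0}-\varphi_F\|_S\le t^{-2}\ \text{ for some }\varphi_F\in\mathcal V. \tag{A.16}$$

*The interior.* The set $S_1=S\setminus S_0$ is a compact subset of the interior of $S$. Cover it by finitely many balls from Lemma A.1, and assign to each $x\in S_1$ a corresponding kernel $\phi_x$. Choose their supports so small that they stay in a compact part of the interior when centred at $x$, and that $qA''(f^*)$ varies over them by a factor of at most $1+\epsilon$. Put

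$$\mathcal KF(x)=1_{S_1}(x)\int F(x')\phi_x(x'-x)dx',\qquad E_F=F1_{S_1}-\mathcal KF.$$

Then

$$\|E_F\|_S\le Ct^{-c/2}\max\{\|F\|_S,t^{-1/2}\}. \tag{A.17}$$

Fix $0<\gamma<\min(c,1)/8$, with this $c$.

*Concentration.* Let $P$ be the law of $(x_s,\bar y_s)$ and $P_t$ the empirical law. Define

$$Z(\varphi)=(P_t-P)[\{\bar y-A'(f^*)\}\varphi],\qquad H_F=\{A'(f^*+F)-A'(f^*)\}F\asymp F^2.$$

The residuals have uniformly exponential tails. Discretizing Taylor coefficients gives a $t^{-2}$-net of $M(L)$ in $\|\cdot\|_S$ with at most $\exp(Cn^{k+1})$ elements. Apply Bernstein's inequality on this net, and note that $F\mapsto E_F$ is linear with norm at most $Cn^k$. With probability $1-O(t^{-2})$ we have, for all $F$,

$$|Z(\varphi)|\le n^{k+1}t^{-1/2}\|\varphi\|_S+t^{-1}\quad(\varphi=F,\ E_F),\qquad P_tH_F\ge(1-\epsilon)PH_F-t^{-1}. \tag{A.18}$$

For the last bound, the deviation on the net is at most $\frac\epsilon2PH_F+Cn^{k+1}\|H_F\|_S/t$. The second term is $o(PH_F+1/t)$ by (A.15).

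*The basic inequality.* We use an offset argument of the kind in Liang *et al.* (2015), keeping the leading constant. Let $F=\hat f-f^*$, and let $\mathcal E\ge0$ be the excess loss. Then

$$\mathcal E=KL(f^*,\hat f\mid q)-P[\{\bar y-A'(f^*)\}F].$$

Optimality of $\hat f$ on the convex set $M(L)$ gives $P_t[\{\bar y-A'(f^*)\}F]\ge P_tH_F$. Also $H_F=\mathrm{kl}(f^*,\hat f)+\mathrm{kl}(\hat f,f^*)$. So on the event (A.18),

$$0\le\mathcal E\le Z(F)-(1-C\epsilon)KL(\hat f,f^*\mid q)+t^{-1}. \tag{A.19}$$

In particular $c\|F\|_q^2\le Z(F)+t^{-1}$. By (A.15) and (A.18), $\|F\|_S\le t^{4\gamma-1/2}$ for large $t$. Then (A.17) and (A.18) give $|Z(E_F)|\le2/t$, and the divergence in (A.19) equals $(\frac12+o(1))\int A''(f^*)F^2dq$.

By Fubini's theorem $Z(\mathcal KF)=\int F\zeta\,dx'$, where $\zeta(x')$ is $Z$ applied to $x\mapsto1_{S_1}(x)\phi_x(x'-x)$. We may add $P_t|\bar y|\le C$ to the event (A.18). Then (A.16) gives $|Z(F1_{S_0}-\varphi_F)|\le C/t$ and $\|\varphi_F\|_q^2\le2\|F\|_q^2+2t^{-4}$. Let $(v_i)$ be an $L^2(q)$-orthonormal basis of $\mathcal V$. Completing squares in (A.19), we get

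$$\begin{aligned}\mathcal E&\le\int F\zeta\,dx-\frac{1-C\epsilon}2\int A''(f^*)F^2dq+Z(\varphi_F)-\epsilon\|\varphi_F\|_q^2+\frac Ct\\&\le\frac{1+C\epsilon}2\int\frac{\zeta^2}{qA''(f^*)}dx+\frac1{4\epsilon}\sum_iZ(v_i)^2+\frac Ct.\end{aligned}$$

The conditional second moment of $\bar y-A'(f^*)$ is $\nu A''(f^*)$. Hence

$$\mathrm E\,\zeta(x')^2\le\frac1t\int_{S_1}\nu(x)A''(f^*(x))\phi_x(x'-x)^2q(x)dx.$$

By the choice of the kernels, the first term in the bound for $\mathcal E$ has mean at most $(1+C\epsilon)(n^k/2t)\int\nu\,d\mu_S$. By (A.16), the second has mean at most $C\epsilon n^k/t$. The exceptional event contributes $O(t^{-2})$. Since $\nu$ is uniformly bounded, $\mu_S$ is finite by (A.11), and $\epsilon$ is arbitrary, (4.1) follows. ∎

### A.6. Proof of Theorem 4.1

For $f\in M(L)$, the function $g=f1_S$ belongs to $\mathcal G_0$, and its excess risk is $\mathrm E\,KL(f,\hat f\mid q)$. For these systems the outputs outside $S$ have a known law, so queries there can be simulated. Thus (4.2) is Theorem 2.1(i) for the region $S$.

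For (4.3), fix $\ell$ and put $\Sigma_\ell=\sum_Q\sqrt{q(Q)\mu_S(Q)}$. Every cell has $q(Q)>0$. By Hoeffding's inequality, outside an event of probability $o(1/T)$, we have $|\hat q(Q)-q(Q)|\le T^{-1/8}$ for all $Q$, the $J_Q$ are bounded, and the budget is not exceeded. On this event

$$\frac Tt\le\frac{\ell\Sigma_\ell+1}{1-1/\ell}+o(1),\qquad\int\frac{d\mu_S}J\le\frac{\Sigma_\ell}\ell+o(1).$$

Moreover $|\nu-1/J|\le C|g-f^*|$. On $\mathcal G_\delta$ we have $\|g-f^*\|_q^2\le C\delta$ and $|g-f^*|\le2L$. The finite measure $\mu_S$ is absolutely continuous with respect to $q$. Hence $\int|g-f^*|d\mu_S\to0$ uniformly on $\mathcal G_\delta$ as $\delta\downarrow0$.

Applying Lemma 4.1 conditionally on Step 1, we obtain

$$\lim_{\delta\downarrow0}\limsup_{T\to\infty}\frac{2T}{n^k}\sup_{g\in\mathcal G_\delta}(\text{excess risk})\le\frac{\Sigma_\ell(\Sigma_\ell+1/\ell)}{1-1/\ell}.$$

As in Section A.4, $\Sigma_\ell^2\to\Lambda_S(q)$. Together with (4.2), this proves (4.3). ∎
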